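\documentclass[11pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cV}{\mathcal{V}}

\title[Stability above the H\"older exponent $1/3$]{Stability of a Neural Network for Strongly Monotone Inverse Quasi-Variational Inequalities above the H\"older Exponent $1/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the neural network of Dey and Reich for the inverse quasi-variational inequality problem in $\R^n$. We assume that the governing mapping $f$ is $\beta$-strongly monotone and that the projection onto the constraint set depends on the state with a Lipschitz constant $\kappa<\beta$, but not that $f$ is Lipschitz continuous. We prove that if $f$ is locally H\"older continuous with an exponent larger than $1/3$, then, for every projection parameter $\alpha>0$, every trajectory of the network with unit gain converges to the unique solution at the exponential rate $\min\{\alpha/2,\beta-\kappa\}$. The exponent $1/3$ is sharp in all sufficiently large dimensions: for all $\alpha,\beta>0$ we construct a $\beta$-strongly monotone, locally $1/3$-H\"older mapping and a fixed compact convex set for which the network has a nonconstant periodic trajectory. The condition $\kappa<\beta$ cannot be relaxed, and no larger rate depending only on $\alpha$, $\beta$ and $\kappa$ is valid, already in $\R^3$. Under the hypotheses of the stability theorem, the explicit discretization converges for sufficiently small step sizes which tend to zero and are not summable.
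\end{abstract}

\maketitle

%==========================================================
\section{Introduction}\label{Sec:1}

Throughout this paper, $\R^n$ carries its standard inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$, and $P_\Omega$ is the nearest point projection onto a nonempty, closed and convex set $\Omega\subset\R^n$.

Given $f:\R^n\to\R^n$, the {\em inverse variational inequality} (IVI) of He et al.\ \cite{HHL} asks for a point $x^*$ with $f(x^*)\in\Omega$ and $\ip{x^*}{y-f(x^*)}\ge0$ for all $y\in\Omega$. In applications, $x$ is a control, such as a vector of tolls, and $f(x)$ is the observed response of a system to it. When the admissible responses depend on the control through a set-valued mapping $\Phi:\R^n\to2^{\R^n}$, one obtains the {\em inverse quasi-variational inequality problem} (IQVIP) studied by Aussel et al.\ \cite{AGM}: find $x^*\in\R^n$ such that
\begin{equation}\label{P}
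f(x^*)\in\Phi(x^*)\quad\text{and}\quad\ip{x^*}{y-f(x^*)}\ge0\quad\forall y\in\Phi(x^*).
\end{equation}

Suppose that the values of $\Phi$ are nonempty, closed and convex, and fix $\alpha>0$. Then the solutions of \eqref{P} are the equilibria of the neural network
\begin{equation}\label{NN}
\dot x=\lambda(t)S(x),\qquad S(x):=P_{\Phi(x)}(f(x)-\alpha x)-f(x),
\end{equation}
where $\lambda(t)>0$ is a gain. For the IVI, this network was proposed by Zou et al.\ \cite{ZGWC}. It was analyzed by Xu et al.\ \cite{XDV} for gradient mappings, and by Vuong et al.\ \cite{VHT} for strongly monotone Lipschitz mappings.

Dey and Reich \cite{DR} introduced \eqref{NN} for the IQVIP under the condition
\begin{equation}\label{kappa}
\|P_{\Phi(x)}(z)-P_{\Phi(y)}(z)\|\le\kappa\|x-y\|\quad\forall x,y,z\in\R^n.
\end{equation}
Their main result \cite[Theorem 5.2]{DR} gives global exponential stability when the gain is continuous and bounded away from zero, $f$ is $\beta$-strongly monotone and $L$-Lipschitz, and
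\begin{equation}\label{DRcond}
1+2\kappa-2\beta+\alpha^2+L^2-2\alpha\beta<0,\qquad L^2-2\alpha(\beta-\kappa)<\kappa^2.
\end{equation}
They also proved that the explicit discretization converges for suitable parameters when $\Phi(x)=s(x)+\Omega$, and asked about more general $\Phi$.

Trinh and Vuong \cite{TV} answered this question for mappings satisfying \eqref{kappa}. Finite-time and fixed-time variants of the network were studied in \cite{TH}, and a second order variant in \cite{HTV}. In these papers $f$ is Lipschitz and the parameters are restricted in terms of $L$. For a fixed set, the restriction $\alpha>L^2/(4\beta)$ is enough to make $-S$ strongly monotone; see \cite[Remark 1]{SJ}. Recently, Tran \cite{Tran} treated second order systems with strong monotonicity and a Lipschitz bound imposed only relative to the solution. This allows some nonmonotone mappings, which we do not consider, but his continuous-time results still require local Lipschitz continuity and a restriction on $\alpha$.

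Since $f$ is often known only through observations, it is natural to ask how much regularity the network needs. Mere continuity is enough when $\Phi(x)\equiv\{0\}$, because \eqref{NN} is then the flow of a strongly monotone mapping. We show that this is false for general constraints, and we find the dimension-free threshold. Let \eqref{kappa} hold, let $f$ be continuous and $\beta$-strongly monotone with $\beta>\kappa$, and take $\lambda\equiv1$ for simplicity.
\begin{itemize}
\item[(i)] If the modulus of continuity of $f$ on each bounded set is $o(\ell^{1/3})$ as $\ell\to0$, then for every $\alpha>0$ all trajectories converge to the solution at the exponential rate $\min\{\alpha/2,\beta-\kappa\}$ (Theorem \ref{main}). Neither a growth condition on $f$ nor uniqueness of trajectories is assumed.
\item[(ii)] In all sufficiently large dimensions, $o(\ell^{1/3})$ cannot be replaced by $O(\ell^{1/3})$. For all $\alpha,\beta>0$ there is such a mapping, together with a constant $\Phi$, for which the network has a nonconstant periodic trajectory (Theorem \ref{periodic}).
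\item[(iii)] Without any assumption on the modulus of continuity, at least one trajectory from each point converges exponentially (Theorem \ref{cont}).
\end{itemize}
The first inequality in \eqref{DRcond} implies $\kappa<\beta$. Thus (i) applies whenever the theorem of Dey and Reich does.

Our Lyapunov function is a variant of the regularized gap function of Fukushima \cite{Fuk}. For differentiable data, the descent property of such functions is classical; see \cite{Fuk}, \cite{Mas} for equilibrium problems, and \cite{HS} for game dynamics. For H\"older data the chain rule is unavailable, and a quadratic error term appears. The main step of our proof shows that this term vanishes, because $f$ is more regular along trajectories than it is in space. This is analogous to the energy identity in Onsager's conjecture \cite{CET}, although we use no result from that theory. The periodic example draws on Whitney's function which is not constant on an arc of critical points \cite{Whi}, on the quasi-helices of Kahane \cite{Kah}, and on Minty's extension method \cite{Min}.

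Section \ref{Sec:2} contains definitions and two lemmas on monotone mappings. In Section \ref{Sec:3} we check that \eqref{P} is uniquely solvable. Section \ref{Sec:4} is devoted to the regularity of trajectories, and Section \ref{Sec:5} to stability. The discretization is treated in Section \ref{Sec:6}. Section \ref{Sec:7} presents the examples which prove sharpness, and Section \ref{Sec:8} concludes the paper.

%==========================================================
\section{Preliminaries}\label{Sec:2}

We refer to \cite{BC} for convex analysis and monotone operators, and to \cite{Har} for ordinary differential equations.

\begin{definition}
A mapping $f:\R^n\to\R^n$ is {\em $\beta$-strongly monotone}, where $\beta>0$, if $\ip{f(x)-f(y)}{x-y}\ge\beta\|x-y\|^2$ for all $x,y$. It is {\em monotone} if this holds with $\beta=0$.
\end{definition}

\begin{definition}
A mapping $f:\R^n\to\R^n$ is {\em of class $c^{1/3}$} if, for every bounded set $U\subset\R^n$,
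\[
\omega_U(\ell):=\sup\{\|f(x)-f(y)\|:x,y\in U,\ \|x-y\|\le\ell\}=o(\ell^{1/3})\quad\text{as }\ell\downarrow0.
\]
\end{definition}

This class contains all locally H\"older mappings with exponent larger than $1/3$.

\begin{definition}
A {\em trajectory} is a $C^1$ solution of \eqref{NN}. The network is {\em globally exponentially stable} at an equilibrium $x^*$ if there are $\xi>0$ and a nondecreasing function $\eta:[0,\infty)\to[0,\infty)$ with $\eta(0+)=0$ such that every maximal trajectory starting at a time $t_0\ge0$ is defined on $[t_0,\infty)$ and satisfies
\[
\|x(t)-x^*\|\le\eta(\|x(t_0)-x^*\|)\,e^{-\xi(t-t_0)}\quad\forall t\ge t_0.
\]
\end{definition}

We use the following assumptions.
\begin{itemize}
\item[(A1)] The values of $\Phi$ are nonempty, closed and convex, and \eqref{kappa} holds with some $\kappa\ge0$.
\item[(A2)] The mapping $f$ is continuous and $\beta$-strongly monotone, and $\beta>\kappa$.
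\item[(A3)] The mapping $f$ is of class $c^{1/3}$.
\end{itemize}

The facts in the next lemma are standard; see \cite{BC}.

\begin{lemma}\label{standard}
{\rm(a)} Let $\Omega$ be nonempty, closed and convex, and let $y\in\Omega$. Then $y=P_\Omega(z)$ if and only if $\ip{z-y}{y'-y}\le0$ for all $y'\in\Omega$. The mappings $P_\Omega$, $I-P_\Omega$ and $2P_\Omega-I$ are nonexpansive.

{\rm(b)} If $f:\R^n\to\R^n$ is continuous and strongly monotone, and $\varphi$ is a proper, lower semicontinuous and convex function on $\R^n$, then $f+\partial\varphi$ has exactly one zero.
\end{lemma}

Monotonicity gives a bound for the second differences of $f$.

\begin{lemma}\label{three}
Let $f$ be monotone and of class $c^{1/3}$, let $U$ be a ball, and let $0<\theta<1$. There is $\ell_0>0$ such that, whenever $a,b,z\in U$ and $\|a-z\|,\|b-z\|\le\ell_0$,
\[
\|f(a)+f(b)-2f(z)\|\le3\theta\,(Q^{1/4}+d^{1/3}),
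\]
where $Q=\ip{f(b)-f(a)}{b-a}$ and $d=\|z-(a+b)/2\|$.
\end{lemma}

\begin{proof}
Put $e=f(a)+f(b)-2f(z)$; we may assume that $e\ne0$. For $0<\ell\le1$, let $z'=(a+b)/2+\ell e/\|e\|$. By monotonicity,
\begin{align*}
0&\le\ip{f(z')-f(a)}{z'-a}+\ip{f(z')-f(b)}{z'-b}\\
&=\ell\,\ip{2f(z')-f(a)-f(b)}{e/\|e\|}+Q/2.
\end{align*}
Hence, if $U'$ is the closed $1$-neighborhood of $U$,
\begin{equation}\label{three1}
\|e\|\le2\omega_{U'}(d+\ell)+\frac{Q}{2\ell}.
\end{equation}
For all small $s$ we have $\omega_{U'}(s)\le\theta^2s^{1/3}$. Moreover, $d$ and $Q$ tend to zero uniformly as $\ell_0\to0$. If $Q>0$, we take $\ell=Q^{3/4}/\theta$ in \eqref{three1} and obtain, for small $\ell_0$,
\[
\|e\|\le2\theta^2(d^{1/3}+\theta^{-1/3}Q^{1/4})+\tfrac12\theta Q^{1/4}\le3\theta(Q^{1/4}+d^{1/3}).
\]
If $Q=0$, we let $\ell\downarrow0$.
\end{proof}

The following extension lemma is needed only in Section \ref{Sec:7}. Its proof follows the method of Minty \cite{Min}.

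\begin{lemma}\label{extension}
Let $c>0$, let $A\subset\R^n$ be nonempty, and let $f_0:A\to\R^n$ satisfy
\begin{equation}\label{quartic}
\ip{f_0(x)-f_0(y)}{x-y}\ge c\|f_0(x)-f_0(y)\|^4
\end{equation}
for all $x,y\in A$. Then $f_0$ has an extension which satisfies \eqref{quartic} on all of $\R^n$. This extension is monotone and globally $1/3$-H\"older continuous.
\end{lemma}

\begin{proof}
By Zorn's lemma, it suffices to extend $f_0$ to one more point $x$. For $a\in A$, put
\[
\psi_a(v)=c\|v-f_0(a)\|^4-\ip{v-f_0(a)}{x-a}.
\]
These functions are convex and the sets $\{\psi_a\le0\}$ are compact. So it is enough to find a common point of finitely many of these sets, given by $a_1,\dots,a_k$. Write $v_i=f_0(a_i)$. By the minimax theorem, it suffices to show that for all weights $\theta_i\ge0$ with sum $1$, some $v\in\operatorname{conv}\{v_1,\dots,v_k\}$ satisfies $\sum_i\theta_i\psi_{a_i}(v)\le0$.

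Take $v=\sum_i\theta_iv_i$ and $d_i=v_i-v$, so that $\sum_i\theta_id_i=0$. Then
\begin{align*}
\sum_i\theta_i\ip{v-v_i}{x-a_i}&=\frac12\sum_{i,j}\theta_i\theta_j\ip{v_i-v_j}{a_i-a_j}\\
&\ge\frac c2\sum_{i,j}\theta_i\theta_j\|d_i-d_j\|^4\ge c\sum_i\theta_i\|d_i\|^4.
\end{align*}
In the last step we used
\[
\|d_i-d_j\|^4\ge\|d_i\|^4+\|d_j\|^4-4(\|d_i\|^2+\|d_j\|^2)\ip{d_i}{d_j},
\]
where the final term has weighted sum zero. Thus the extension exists. The last assertion follows from \eqref{quartic} and the Cauchy--Schwarz inequality.
\end{proof}

%==========================================================
\section{Existence and uniqueness of a solution to the IQVIP}\label{Sec:3}

The existence theorem in \cite{DR} uses the Lipschitz constant of $f$, so we need a substitute. Define
\[
g(x,p):=\sup_{y\in\Phi(x)}\ip{-p}{y}\in(-\infty,+\infty].
\]
For each $x$, the function $g(x,\cdot)$ is convex and lower semicontinuous, and $g(x,0)=0$.

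\begin{lemma}\label{mixed}
Assume {\rm(A1)}. Then for all $x,x',p,q\in\R^n$,
\begin{equation}\label{mixed1}
g(x,p)+g(x',q)\le g(x,q)+g(x',p)+\kappa\|x-x'\|\,\|p-q\|.
\end{equation}
In particular,
\begin{equation}\label{mixed2}
g(x,p)\le g(x',p)+\kappa\|x-x'\|\,\|p\|,
\end{equation}
and the convex set $D:=\{p:g(x,p)<\infty\}$ does not depend on $x$.
\end{lemma}

\begin{proof}
For $\theta>0$, let
\[
g_\theta(x,p)=\max_{y\in\Phi(x)}\Big(\ip{-p}{y}-\frac\theta2\|y\|^2\Big)
=\frac{\|p\|^2}{2\theta}-\frac\theta2\operatorname{dist}^2\Big(-\frac p\theta,\Phi(x)\Big).
\]
The gradient of this function with respect to $p$ is $-P_{\Phi(x)}(-p/\theta)$. By \eqref{kappa}, the difference $g_\theta(x,\cdot)-g_\theta(x',\cdot)$ is Lipschitz with constant $\kappa\|x-x'\|$. So \eqref{mixed1} holds for $g_\theta$, and $g_\theta\uparrow g$ as $\theta\downarrow0$. Taking $q=0$ gives \eqref{mixed2}.
\end{proof}

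We now freeze the constraint set and show that the solution map is a contraction, as Nesterov and Scrimali \cite{NS} did for quasi-variational inequalities.

\begin{theorem}\label{exist}
Under {\rm(A1)} and {\rm(A2)}, the IQVIP \eqref{P} has a unique solution $x^*$, and $x^*\in D$.
\end{theorem}

\begin{proof}
For $z\in\R^n$, let $G(z)\in D$ be the unique zero of $f+\partial g(z,\cdot)$; see Lemma \ref{standard}(b). By the formula for the subdifferential of a support function, $x=G(z)$ if and only if $f(x)$ belongs to $\Phi(z)$ and minimizes $\ip{x}{\cdot}$ over $\Phi(z)$. Thus the fixed points of $G$ are the solutions of \eqref{P}. If $x=G(z)$ and $x'=G(z')$, then the subgradient inequality and Lemma \ref{mixed} give
\begin{align*}
\beta\|x-x'\|^2&\le\ip{f(x)-f(x')}{x-x'}\\
&\le g(z,x')-g(z,x)+g(z',x)-g(z',x')\le\kappa\|z-z'\|\,\|x-x'\|.
\end{align*}
Hence $G$ is Lipschitz with constant $\kappa/\beta<1$, and Banach's fixed point theorem applies.
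\end{proof}

%==========================================================
\section{Existence and regularity of trajectories}\label{Sec:4}

In this section (A1) and (A2) hold, $\alpha>0$ is arbitrary, and $\lambda\equiv1$. Since $S(x)=-\alpha x-(I-P_{\Phi(x)})(f(x)-\alpha x)$, Lemma \ref{standard}(a) and \eqref{kappa} yield
\begin{equation}\label{Scont}
\|S(x')-S(x)\|\le\|f(x')-f(x)\|+(2\alpha+\kappa)\|x'-x\|;
\end{equation}
compare \cite[Lemma 3.1]{DR}. So $S$ is continuous. By Peano's theorem, a trajectory starts from every point, and a maximal trajectory which stays bounded is defined for all $t\ge0$.

Put
\[
Y(x)=P_{\Phi(x)}(f(x)-\alpha x)=f(x)+S(x),\qquad W(x)=x+\alpha^{-1}S(x).
\]
We have $f(x)-\alpha x-Y(x)=-\alpha W(x)$, so Lemma \ref{standard}(a) gives
\begin{equation}\label{YW}
g(x,W(x))=-\ip{Y(x)}{W(x)},\qquad g(x,q)\ge-\ip{Y(x)}{q}\quad\forall q\in\R^n.
\end{equation}
In particular, $W(x)\in D$. For $x\in\R^n$ and $p\in D$, define
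\[
V(x,p)=g(x,p)+\ip{Y(x)}{x}+\frac1{2\alpha}\|S(x)\|^2.
\]
The function $V(x,x)$ is a regularized gap function in the sense of \cite{Fuk,Mas}. We need the second variable because, when the sets $\Phi(x)$ are unbounded, a trajectory need not lie in $D$.

\begin{lemma}\label{gap}
For $x,x'\in\R^n$ and $p,q\in D$, we have
\begin{align}
V(x,p)&\ge\frac1{2\alpha}\|S(x)\|^2+\ip{Y(x)}{x-p},\label{gap1}\\
V(x,p)&\ge g(x,p)-g(x,q)+\ip{f(x)}{x-q}-\frac\alpha2\|x-q\|^2,\label{gap2}
\end{align}
with equality in \eqref{gap2} for $q=W(x)$. Moreover,
\begin{align}\label{gap3}
V(x',p)\le{}&V(x,p)+\ip{Y(x)}{x'-x}-\frac1\alpha\ip{f(x')-f(x)}{S(x')}\\
&+\kappa\|x'-x\|\,\|p-W(x')\|.\nonumber
\end{align}
\end{lemma}

\begin{proof}
We omit the argument $x$ and use primes for values at $x'$. Inequality \eqref{gap1} follows from \eqref{YW}. Again by \eqref{YW}, the right-hand side of \eqref{gap2} is at most
\[
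g(x,p)+\ip{Y}{x}-\ip{S}{x-q}-\frac\alpha2\|x-q\|^2\le V(x,p),
\]
and both estimates are equalities for $q=W$.

Using this equality at $x'$, then Lemma \ref{mixed} and \eqref{YW}, we get
\begin{align*}
V(x',p)&=g(x',p)-g(x',W')-\frac1\alpha\ip{f'}{S'}-\frac1{2\alpha}\|S'\|^2\\
&\le g(x,p)+\ip{Y}{W'}-\frac1\alpha\ip{f'}{S'}-\frac1{2\alpha}\|S'\|^2+\kappa\|x'-x\|\,\|p-W'\|.
\end{align*}
Now $\ip{Y}{W'}=\ip{Y}{x'}+\alpha^{-1}\ip{f+S}{S'}$ and $2\ip{S}{S'}-\|S'\|^2\le\|S\|^2$. This gives \eqref{gap3}.
\end{proof}

Fix a trajectory $x$ on a compact interval $[0,T]$, and put
\[
u=\dot x=S(x),\qquad v=f(x),\qquad y=Y(x)=u+v,\qquad w=W(x).
\]
These functions of $t$ are continuous. With $\delta=\|x(0)-x^*\|$, let
\begin{gather*}
p(t)=x(t)-e^{-\alpha t}(x(0)-x^*),\qquad\varepsilon(t)=\|x(t)-p(t)\|=\delta e^{-\alpha t},\\
\cV(t)=V(x(t),p(t)).
\end{gather*}
Write $\Delta_hv(t)=v(t+h)-v(t)$, and similarly for other functions. Define
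\begin{gather*}
Q_h(t)=\ip{\Delta_hv(t)}{\Delta_hx(t)}\ge0,\\
R_h(t)=\frac1h\int_0^h\ip{\Delta_hv(t)}{u(t+s)-u(t+h)}\,ds,\\
m(h)=\sup_{0<s\le h}\int_0^{T-s}\|\Delta_sv(t)\|^2\,dt.
\end{gather*}
The symbols $O$ and $o$ refer to $h\downarrow0$. They are uniform in $t$, but may depend on the trajectory and on $T$.

\begin{lemma}\label{step}
The curve $p$ lies in $D$, and $\cV$ is bounded and lower semicontinuous on $[0,T]$. For $0\le t\le T-h$,
\begin{align}\label{step1}
\Delta_h\cV+\frac{Q_h}{\alpha h}\le h\Big[-\alpha\cV+\Big(\frac12+\frac\kappa\alpha\Big)\|u\|^2+\kappa\varepsilon\|u\|\Big]+\frac{R_h}{\alpha}+o(h),
\end{align}
where all functions are evaluated at $t$. Furthermore,
\begin{equation}\label{step2}
\int_0^{T-h}|R_h|\,dt\le m(h)+o(h),\qquad\frac1h\int_0^{T-h}Q_h\,dt\le m(h)+O(h).
\end{equation}
\end{lemma}

\begin{proof}
Since $\dot p=\alpha(w-p)$, we have
\[
p(t+h)=e^{-\alpha h}p(t)+\int_t^{t+h}\alpha e^{-\alpha(t+h-s)}w(s)\,ds.
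\]
We take the inner product with $-z$, where $z\in\Phi(x(t))$, and bound $g(x(t),w(s))$ by means of \eqref{mixed2} and \eqref{YW}. Taking the supremum over $z$, we obtain
\begin{align}\label{jensen}
&g(x(t),p(t+h))\le e^{-\alpha h}g(x(t),p(t))\\
&\qquad+\int_t^{t+h}\alpha e^{-\alpha(t+h-s)}\big(\kappa\|x(s)-x(t)\|\,\|w(s)\|-\ip{y(s)}{w(s)}\big)\,ds.\nonumber
\end{align}
As $p(0)=x^*\in D$, the case $t=0$ shows that $p$ lies in $D$ and, together with \eqref{mixed2}, that $\cV$ is bounded above. It is bounded below by \eqref{gap1}. By \eqref{mixed2}, $g$ is jointly lower semicontinuous, so $\cV$ is lower semicontinuous.

Now \eqref{jensen} gives
\[
V(x(t),p(t+h))\le\cV(t)-\alpha h\big(g(x,p)+\ip{y}{w}\big)+o(h).
\]
Adding $\ip{y}{\Delta_hx}=\alpha h\ip{y}{w-x}+o(h)$, we get
\[
V(x(t),p(t+h))+\ip{y}{\Delta_hx}\le\cV-\alpha h\cV+\frac h2\|u\|^2+o(h).
\]
We also have $-\ip{\Delta_hv(t)}{u(t+h)}=R_h-Q_h/h$ and
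\[
\|\Delta_hx\|\,\|p(t+h)-w(t+h)\|\le h\|u\|\big(\varepsilon+\|u\|/\alpha\big)+o(h).
\]
Inequality \eqref{gap3} for the points $x(t)$, $x(t+h)$ and $p(t+h)$ now yields \eqref{step1}.

By \eqref{Scont}, $\|u(t+s)-u(t+h)\|\le\|v(t+s)-v(t+h)\|+O(h)$ for $0\le s\le h$. Also,
\[
\int_0^{T-h}\|v(t+s)-v(t+h)\|^2\,dt\le m(h)\quad\text{and}\quad\|\Delta_hv\|=o(1).
\]
So the Cauchy--Schwarz inequality gives the first estimate in \eqref{step2}. The second follows by integrating \eqref{step1}, because
\[
\int_0^{T-h}\Delta_h\cV\,dt=\int_{T-h}^T\cV\,dt-\int_0^h\cV\,dt=O(h).\qedhere
\]
\end{proof}

The term $R_h$ is the error in the chain rule, and it is negligible if $m(h)=o(h)$. A direct use of (A3) gives only $m(h)=o(h^{2/3})$. The next theorem closes this gap. Its proof bounds second differences of $v$ by the dissipation $Q_h$, and then returns to first differences by the doubling argument behind Marchaud's inequality \cite[Chapter 2]{DL}.

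\begin{theorem}\label{regular}
Assume {\rm(A1)--(A3)}. Then $m(h)=o(h)$ for every trajectory on $[0,T]$.
\end{theorem}

\begin{proof}
For $0\le t\le T-2h$, put
\begin{gather*}
e_h(t)=v(t)+v(t+2h)-2v(t+h),\\
d_h(t)=\Big\|x(t+h)-\frac{x(t)+x(t+2h)}2\Big\|=\frac12\Big\|\int_0^h\Delta_hu(t+s)\,ds\Big\|.
\end{gather*}
By \eqref{Scont} and Jensen's inequality,
\begin{equation}\label{dh}
\int_0^{T-2h}\frac{d_h^2}{h^2}\,dt\le m(h)+O(h^2).
\end{equation}
Apply Lemma \ref{three} with $a=x(t)$, $b=x(t+2h)$ and $z=x(t+h)$. Since $\theta$ is arbitrary there, and since $Q^{1/2}\le Q/h+h$ and $d^{2/3}\le d^2/h^2+h$ for all $Q,d\ge0$, we find that
\[
\|e_h\|^2\le o(1)\big(Q_{2h}^{1/2}+d_h^{2/3}\big)\le o(1)\Big(\frac{Q_{2h}}h+\frac{d_h^2}{h^2}+h\Big).
\]
We integrate, using \eqref{dh} and \eqref{step2} with $2h$ in place of $h$:
\begin{equation}\label{eh}
\int_0^{T-2h}\|e_h\|^2\,dt\le o(1)\big(m(2h)+h\big).
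\end{equation}

By the parallelogram law,
\[
2\|\Delta_hv(t)\|^2+2\|\Delta_hv(t+h)\|^2=\|\Delta_{2h}v(t)\|^2+\|e_h(t)\|^2.
\]
The integral over $[0,T-2h]$ of each term on the left differs from $2\int_0^{T-h}\|\Delta_hv\|^2\,dt$ by $o(h)$, because $\|\Delta_hv\|=o(1)$. Hence \eqref{eh} gives
\[
4\int_0^{T-h}\|\Delta_hv\|^2\,dt\le(1+o(1))\,m(2h)+o(h).
\]
Given $\theta>0$, there is therefore $h_0\in(0,T/2)$ such that
\[
\int_0^{T-h}\|\Delta_hv\|^2\,dt\le\frac13m(2h)+\theta h\quad\text{for }0<h\le h_0.
\]
The right-hand side is nondecreasing in $h$, so it also bounds $m(h)$. Thus
\[
\frac{m(h)}h\le\frac23\cdot\frac{m(2h)}{2h}+\theta\quad\text{for }0<h\le h_0.
\]
If $j\ge1$ is such that $h_0<2^jh\le2h_0$, iteration gives
\[
\frac{m(h)}h\le\Big(\frac23\Big)^j\frac{m(2h_0)}{h_0}+3\theta.
\]
Hence $\limsup_{h\downarrow0}m(h)/h\le3\theta$, and $\theta$ was arbitrary.
\end{proof}

%==========================================================
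\section{Stability Analysis}\label{Sec:5}

We keep the notation of Section \ref{Sec:4} and set
\[
\mu=\beta-\kappa,\qquad\rho=\min\{\alpha/2,\ \beta-\kappa\}.
\]
Theorem \ref{regular} allows us to pass to the limit in \eqref{step1}.

\begin{lemma}\label{energy}
Assume {\rm(A1)--(A3)} and $\lambda\equiv1$. Every trajectory on $[0,T]$ satisfies
\[
e^{2\rho T}\cV(T)\le\cV(0)+(\alpha+\kappa)\,\delta\int_0^Te^{(2\rho-\alpha)t}\big(\|u\|+\|v\|\big)\,dt.
\]
\end{lemma}

\begin{proof}
By \eqref{gap1},
\begin{equation}\label{lower}
\frac1{2\alpha}\|u\|^2\le\cV+\varepsilon(\|u\|+\|v\|).
\end{equation}
Strong monotonicity gives $Q_h\ge\beta h^2\|u\|^2+o(h^2)$. When we insert this in \eqref{step1}, the coefficient of $h\|u\|^2$ becomes $\frac12-\frac\mu\alpha\le\frac{\alpha-2\rho}{2\alpha}$. Since $0\le\alpha-2\rho\le\alpha$, it follows from \eqref{lower} that
\[
\Delta_h\cV\le h\big[-2\rho\cV+(\alpha+\kappa)\varepsilon(\|u\|+\|v\|)\big]+R_h/\alpha+o(h).
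\]
So $F(t)=e^{2\rho t}\cV(t)$ satisfies
\begin{equation}\label{Fstep}
\Delta_hF\le h(\alpha+\kappa)\,\delta e^{(2\rho-\alpha)t}(\|u\|+\|v\|)+e^{2\rho T}|R_h|/\alpha+o(h).
\end{equation}
Integrate over $[0,T-h]$, divide by $h$ and let $h\downarrow0$. The contribution of $R_h$ tends to zero by \eqref{step2} and Theorem \ref{regular}. The left-hand side is $\frac1h\int_{T-h}^TF-\frac1h\int_0^hF$. Its lower limit is at least $F(T)-F(0)$. Indeed, $F$ is lower semicontinuous at $T$, and \eqref{Fstep} at $t=0$ gives $\limsup_{h\downarrow0}F(h)\le F(0)$, since $R_h(0)\to0$.
\end{proof}

The following theorem is our main result.

\begin{theorem}\label{main}
Let $\Phi$ have nonempty, closed and convex values and satisfy \eqref{kappa}. Let $f$ be $\beta$-strongly monotone with $\beta>\kappa$, and of class $c^{1/3}$. Let $\alpha>0$, and let $\lambda:[0,\infty)\to(0,\infty)$ be continuous with $\int_0^\infty\lambda(t)\,dt=\infty$. Then every maximal trajectory of \eqref{NN} with $x(t_0)=x_0$ is defined on $[t_0,\infty)$ and satisfies
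\begin{equation}\label{rate}
\|x(t)-x^*\|\le\eta(\|x_0-x^*\|)\exp\Big(-\min\Big\{\frac\alpha2,\beta-\kappa\Big\}\int_{t_0}^t\lambda(s)\,ds\Big).
\end{equation}
Here $x^*$ is the unique solution of \eqref{P}, and $\eta$ is a nondecreasing function, independent of the trajectory and of $\lambda$, with $\eta(\delta)\ge\delta$ and $\eta(0+)=0$.

In particular, if $\inf\lambda>0$, then the network is globally exponentially stable at $x^*$. If $f$ is $L$-Lipschitz, one can take $\eta(\delta)=C(1+L)\delta$, where $C$ depends only on $\alpha$, $\beta$ and $\kappa$.
\end{theorem}

\begin{proof}
After the change of time $t\mapsto\int_{t_0}^t\lambda$, we may assume that $\lambda\equiv1$ and $t_0=0$. Subtracting $f(x^*)$ from both $f$ and $\Phi$ changes neither $S$ nor the assumptions, so we may also assume that $f(x^*)=0$. Then $Y(x^*)=0$ and $W(x^*)=x^*$. By \eqref{YW}, $g(x^*,\cdot)\ge0=g(x^*,x^*)$, and Lemma \ref{mixed} gives
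\begin{equation}\label{gstar}
g(z,q)-g(z,x^*)\ge-\kappa\|z-x^*\|\,\|q-x^*\|\quad\forall z\in\R^n,\ q\in D.
\end{equation}
Below, $c$, $C$ and $K$ are positive constants which depend only on $\alpha$, $\beta$ and $\kappa$, and $C$ may change from line to line. Put
\[
r=\|x-x^*\|,\qquad E=\ip{v}{x-x^*}\ge\beta r^2,\qquad Z=\|u\|^2+E.
\]

\emph{Step 1: a lower bound for $\cV$.} Let $\tau=\min\{1,\mu/(4\alpha)\}$ and $q=(1-\tau)p+\tau x^*$. By convexity and \eqref{gstar},
\[
g(x,p)-g(x,q)\ge\tau\big(g(x,p)-g(x,x^*)\big)\ge-\tau\kappa r(r+\varepsilon).
\]
Since $x-q=\tau(x-x^*)+(1-\tau)(x-p)$, inequality \eqref{gap2} gives
\begin{align*}
\cV&\ge\tau E-\tau\kappa r(r+\varepsilon)-\varepsilon\|v\|-\alpha\tau^2r^2-\alpha\varepsilon^2\\
&\ge\tau\big(E-(\beta-\mu/2)r^2\big)-\varepsilon\|v\|-C\varepsilon^2
\ge\frac{\tau\mu}{2\beta}E-\varepsilon\|v\|-C\varepsilon^2.
\end{align*}
Here we used $\alpha\tau\le\mu/4$ and $\kappa r\varepsilon\le\mu r^2/4+\kappa^2\varepsilon^2/\mu$. From \eqref{lower} we also get $\cV\ge\|u\|^2/(4\alpha)-\varepsilon\|v\|-\alpha\varepsilon^2$. Averaging the two bounds, we find $c\in(0,1]$ such that
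\[
cZ\le\cV+\varepsilon\|v\|+C\varepsilon^2.
\]
Let $\zeta(t)=e^{2\rho t}Z(t)$. As $2\rho\le\alpha$, Lemma \ref{energy} yields
\begin{equation}\label{zeta}
c\,\zeta(t)\le\cV(0)+C\delta^2+\delta\|v(t)\|+C\delta\int_0^te^{(2\rho-\alpha)s}(\|u\|+\|v\|)\,ds.
\end{equation}

\emph{Step 2: an a priori bound.} Let $K=4/c$ and
\[
N=N(\delta)=\delta+\max\{\|f(z)-f(x^*)\|:\|z-x^*\|\le K\delta\}.
\]
If $v\ne0$, monotonicity at the points $x$ and $x^*+K\delta v/\|v\|$ gives
\[
K\delta\|v\|\le E+N(r+K\delta),
\]
and this is trivial if $v=0$. Since $Nr\le E+N^2/(4\beta)$, we obtain
\begin{equation}\label{absorb}
\delta\|v\|\le\frac c2Z+CN^2,\qquad\text{and also}\qquad\delta\|u\|\le Z+N^2.
\end{equation}
Next, $p(0)=x^*$ and $\|v(0)\|\le N$. The case of equality in \eqref{gap2}, together with \eqref{gstar}, gives
\[
\cV(0)\le\kappa\delta\Big(\delta+\frac{\|u(0)\|}\alpha\Big)+\frac N\alpha\|u(0)\|-\frac{\|u(0)\|^2}{2\alpha}\le CN^2.
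\]
We insert this and \eqref{absorb} in \eqref{zeta}. Since $Z\le\zeta$, we get
\[
\zeta(t)\le CN^2(1+t)+C\int_0^te^{-\alpha s}\zeta(s)\,ds.
\]
Gronwall's inequality gives $\zeta(t)\le CN^2(1+t)$, that is,
\begin{equation}\label{apriori}
\|x(t)-x^*\|+\|\dot x(t)\|\le CN(\delta)\sqrt{1+t}\,e^{-\rho t}.
\end{equation}
In particular, $r\le C_0N$ for some $C_0=C_0(\alpha,\beta,\kappa)$, so the trajectory is defined for all $t\ge0$. If $\delta=0$, it is constant.

\emph{Step 3: removal of the factor $\sqrt{1+t}$.} Let $H=H(\delta)$ be the least nonnegative number such that $\|f(z)\|\le H\|z-x^*\|^{1/3}$ whenever $\|z-x^*\|\le C_0N$. It is finite by (A3). By \eqref{apriori},
\[
\int_0^\infty\|u\|\,dt\le CN,\qquad\sup_{t\ge0}\|v\|+\int_0^\infty\|v\|\,dt\le CHN^{1/3}.
\]
Returning to \eqref{zeta}, we get $\zeta\le C(N^2+\delta HN^{1/3})$. This is \eqref{rate} with
\[
\eta(\delta)=C\big(N(\delta)^2+\delta H(\delta)N(\delta)^{1/3}\big)^{1/2},\qquad C\ge1.
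\]
The functions $N$ and $H$ are nondecreasing, $N(\delta)\ge\delta$ and $N(0+)=0$. So $\eta$ has the stated properties.

If $f$ is $L$-Lipschitz, then $N\le(1+KL)\delta$ and $\|v\|\le Lr$. The same argument then gives $\zeta\le C(N^2+\delta LN)\le C(1+L)^2\delta^2$.
\end{proof}

The bound \eqref{apriori} does not involve the modulus of continuity of $f$, and so it survives approximation.

\begin{theorem}\label{cont}
Assume only {\rm(A1)} and {\rm(A2)}, and let $\alpha>0$ and $\lambda\equiv1$. For every $x_0\in\R^n$, at least one trajectory with $x(0)=x_0$ is defined on $[0,\infty)$ and satisfies \eqref{apriori} with $\delta=\|x_0-x^*\|$.
\end{theorem}

\begin{proof}
Let $\varphi_k$ be standard mollifiers, and put $f_k=f*\varphi_k-(f*\varphi_k)(x^*)+f(x^*)$. These mappings are smooth and $\beta$-strongly monotone, and they converge to $f$ locally uniformly. Since $f_k(x^*)=f(x^*)$, the point $x^*$ solves the IQVIP for $f_k$ and $\Phi$. The corresponding trajectories from $x_0$ satisfy \eqref{apriori} with numbers $N_k(\delta)\to N(\delta)$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly on bounded intervals. The vector fields satisfy $\|S_k(z)-S(z)\|\le\|f_k(z)-f(z)\|$, so the derivatives also converge uniformly on bounded intervals. The limit is the required trajectory.
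\end{proof}

\begin{remark}
The rate $\rho$ is optimal among rates which depend only on $\alpha$, $\beta$ and $\kappa$; see Examples \ref{ex1} and \ref{ex2}. When $f$ is $L$-Lipschitz, a rate depending on $L$ may be larger. Put $\sigma=(\alpha^2-2\alpha\beta+L^2)^{1/2}$. The nonexpansiveness of $2P_{\Phi(x)}-I$, used as in \cite[Section 5]{SJ}, and \eqref{kappa} give
\[
\ip{S(x)}{x-x^*}\le-\rho_L\|x-x^*\|^2,\qquad\rho_L=\tfrac12(\alpha+\beta-\sigma)-\kappa.
\]
So in the Lipschitz case the rate is at least $\max\{\rho,\rho_L\}$. Since $\sigma\ge|\alpha-\beta|$, we have $\rho_L\ge\beta-\kappa-(1+\sigma^2)/2$. The last number is the rate for $\|x(t)-x^*\|$ which follows from the Lyapunov inequality in \cite{DR}.
\end{remark}

%==========================================================
\section{Discretization of the Network \texorpdfstring{\eqref{NN}}{}}\label{Sec:6}

As in \cite{DR}, we consider the explicit scheme
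\begin{equation}\label{Euler}
x_{k+1}=x_k+\lambda_k\{P_{\Phi(x_k)}(f(x_k)-\alpha x_k)-f(x_k)\},\qquad k\ge0.
\end{equation}
Put $\tau_k=\sum_{j<k}\lambda_j$. Because Theorem \ref{main} covers every trajectory, the usual compactness argument for Euler polygons transfers it to \eqref{Euler}.

\begin{theorem}\label{discrete}
Assume {\rm(A1)--(A3)}, and let $\alpha>0$. Consider step sizes $\lambda_k>0$ with $\sum_k\lambda_k=\infty$.
\begin{enumerate}
\item For every $R>0$ there is $B_R>0$ such that, if $\|x_0-x^*\|\le R$, $\sup_k\lambda_k\le B_R$ and $\lambda_k\to0$, then $x_k\to x^*$.
\item If $f$ is $L$-Lipschitz, there are $B,M,\xi>0$, depending only on $\alpha$, $\beta$, $\kappa$ and $L$, such that $\sup_k\lambda_k\le B$ implies
\[
\|x_k-x^*\|\le M\|x_0-x^*\|e^{-\xi\tau_k}\quad\forall x_0\in\R^n,\ k\ge0.
\]
In particular, the convergence is linear for every constant step size in $(0,B]$.
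\end{enumerate}
\end{theorem}

\begin{proof}
Let $X$ be the polygon given by $X(\tau_k+s)=x_k+sS(x_k)$ for $0\le s\le\lambda_k$. For $R>0$, put $T_R=\rho^{-1}\log(4\eta(R)/R)>0$. We claim that there is $B_R\in(0,1]$ such that every polygon with steps at most $B_R$ and with $\|x_0-x^*\|\le R$ satisfies
\begin{equation}\label{polygon}
\|X(t)-x^*\|<\eta(R)e^{-\rho t}+R/4\quad\text{for }0\le t\le T_R+1.
\end{equation}
Otherwise there are such polygons $X_j$, with largest step tending to zero, and first times $t_j\le T_R+1$ at which equality holds in \eqref{polygon}. The curves $X_j(\min\{t,t_j\})$ are uniformly bounded, and hence uniformly Lipschitz. Along a subsequence, $t_j\to t_\infty$ and these curves converge uniformly to a curve $x$. Since $S$ is uniformly continuous on bounded sets, $x(t)=x(0)+\int_0^tS(x(s))\,ds$ on $[0,t_\infty]$. But $\|x(0)-x^*\|\le R$ and $\|x(t_\infty)-x^*\|>\eta(R)e^{-\rho t_\infty}$, which contradicts Theorem \ref{main}. This proves the claim.

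(1) Some $\tau_k$ lies in $[T_R,T_R+1]$, and for this index \eqref{polygon} gives $\|x_k-x^*\|<R/2$. We restart the polygon there and repeat the argument. It follows that all iterates lie within $\eta(R)+R$ of $x^*$, and that infinitely many lie within $R/2$. Since $\lambda_k\to0$, after one of the latter all steps are at most $B_{R/2}$. By induction,
\[
\limsup_{k\to\infty}\|x_k-x^*\|\le\eta(2^{-j}R)+2^{-j}R\quad\forall j\ge0,
\]
and the right-hand side tends to zero.

(2) Now $\eta(R)=AR$ with $A=C(1+L)$, and $T_R=T:=\rho^{-1}\log(4A)$. By \eqref{Scont}, $S$ is Lipschitz with constant $L_1=L+2\alpha+\kappa$. Let $\|x_0-x^*\|\le R$, and let all steps be at most $B$. Since $S(x^*)=0$, we have $\|x_k-x^*\|\le Re^{L_1\tau_k}$. Therefore $\|\dot X-S(X)\|\le BL_1^2Re^{L_1t}$ almost everywhere. If $x$ is the trajectory from $x_0$, then Gronwall's inequality gives
\[
\|X(t)-x(t)\|\le tBL_1^2Re^{L_1t}.
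\]
Choose $B\in(0,1]$ with $(T+1)BL_1^2e^{L_1(T+1)}<1/4$. Then \eqref{polygon} holds for every $R>0$. So, starting from any iterate, the distance to $x^*$ is at least halved at a node within time $T+1$, and until then it grows by a factor of at most $A+1$. The assertion follows with $M=2(A+1)$ and $\xi=(\log2)/(T+1)$.
\end{proof}

%==========================================================
\section{Examples}\label{Sec:7}

In this section $\lambda\equiv1$, and we identify $\mathbb{C}^k$ with $\R^{2k}$. Our method is to prescribe a curve, and then to choose $f$ and $\Omega$ so that the curve becomes a trajectory.

\begin{lemma}\label{realize}
Let $x$ be a $C^1$ curve defined on an interval, and put $w=x+\dot x/\alpha$ and $y=f(x)+\dot x$. Suppose that
\begin{equation}\label{support}
\ip{w(s)}{y(t)-y(s)}\ge0\quad\text{for all }s,t.
\end{equation}
Then $x$ is a trajectory of \eqref{NN} for $\Phi\equiv\Omega$, where $\Omega$ is the closed convex hull of the range of $y$.
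\end{lemma}

\begin{proof}
We have $f(x(s))-\alpha x(s)=y(s)-\alpha w(s)$. By \eqref{support} and Lemma \ref{standard}(a), the projection of this point onto $\Omega$ is $y(s)$. Hence $S(x(s))=\dot x(s)$.
\end{proof}

We shall need a closed quasi-helix on a sphere. Curves of this kind go back to Kahane \cite{Kah}, and the device of reusing coordinates at widely separated scales is the one in Assouad's embedding theorem \cite{Ass}. We prove the version that we use.

\begin{lemma}\label{helix}
For every $\theta>0$ there are $d\in\mathbb{N}$, $C>0$ and a curve $\gamma:\R\to\R^d$ such that $\|\gamma(t)\|=1$ and $\gamma(t+\pi)=-\gamma(t)$ for all $t$, and such that, for $h=|t-s|\le\pi$,
\[
\frac{\sqrt h}3\le\|\gamma(t)-\gamma(s)\|\le C\sqrt h,\qquad
\Big|\Big\langle\gamma(t)-\gamma(s),\int_s^t\gamma(r)\,dr\Big\rangle\Big|\le\theta h^2.
\]
\end{lemma}

\begin{proof}
In this proof the constants implied by $O$ are absolute. Let $J$ be a large integer, and let $e_0,\dots,e_{2J-1}$ be the standard basis of $\mathbb{C}^{2J}$. Put $j(k)=k$ for $0\le k<J$, and $j(k)=J+(k\bmod J)$ for $k\ge J$. If $k<l$ and $j(k)=j(l)$, then $k\ge J$ and $l-k\ge J$. Define
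\[
z(t)=\sum_{k\ge0}3^{-k/2}e^{i3^kt}e_{j(k)}.
\]
Then $z(t+\pi)=-z(t)$.

Let $0<h=|t-s|\le\pi$, and choose $k_0\ge0$ with $\pi/3<3^{k_0}h\le\pi$. The numbers $a_k=3^{-k/2}|e^{i3^kh}-1|$ satisfy $a_{k_0}^2\ge3^{-k_0}\ge h/\pi$ and
\begin{equation}\label{ak}
a_k\le3^{-k/2}\min\{2,3^kh\}\le2\sqrt h\,3^{-|k-k_0|/2}.
\end{equation}
So $\phi(h):=\sum_ka_k^2$ lies between $h/\pi$ and $8h$. If $l-k\ge J$, then $|k-k_0|+|l-k_0|\ge J$. Therefore
\[
\big|\|z(t)-z(s)\|^2-\phi(h)\big|\le2\sum_{l-k\ge J}a_ka_l=O(3^{-J/4}h).
\]
Next,
\[
\|z(t)\|^2=\frac32+2\sum_{k<l,\ j(k)=j(l)}3^{-(k+l)/2}\cos\big((3^l-3^k)t\big)=\frac32+O(3^{-J}).
\]
By \eqref{ak}, the increment of this function between $s$ and $t$ is at most
\[
2\sum_{k\ge J}3^{-k/2}\sum_{l\ge0}3^{-l/2}\min\{2,3^lh\}=O(3^{-J/2}\sqrt h)
\]
in absolute value. For large $J$, the curve $\gamma=z/\|z\|$ is therefore well defined, and
\begin{align}\label{almost}
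\|\gamma(t)-\gamma(s)\|^2&=\frac{\|z(t)-z(s)\|^2-(\|z(t)\|-\|z(s)\|)^2}{\|z(t)\|\,\|z(s)\|}\\
&=\frac23\phi(h)+O(3^{-J/4}h).\nonumber
\end{align}
Since $2/(3\pi)>1/9$, the first assertion holds for large $J$. As $\|\gamma\|=1$, for $s<t$ we have
\[
\Big\langle\gamma(t)-\gamma(s),\int_s^t\gamma(r)\,dr\Big\rangle
=\frac12\int_s^t\big(\|\gamma(r)-\gamma(s)\|^2-\|\gamma(t)-\gamma(r)\|^2\big)\,dr.
\]
When we insert \eqref{almost}, the integrals of $\phi(r-s)$ and $\phi(t-r)$ cancel. What remains is $O(3^{-J/4}h^2)$, and the second assertion follows for large $J$.
\end{proof}

We can now show that Theorem \ref{main} fails at the exponent $1/3$.

\begin{theorem}\label{periodic}
There is an integer $n_0$ with the following property. For all $n\ge n_0$ and all $\alpha,\beta>0$, there are a nonempty compact convex set $\Omega\subset\R^n$ and a monotone, globally $1/3$-H\"older mapping $f_0:\R^n\to\R^n$ such that the network \eqref{NN} with
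\[
f(x)=\beta x+f_0(x),\qquad\Phi\equiv\Omega,\qquad\lambda\equiv1
\]
has a nonconstant periodic trajectory. These data satisfy {\rm(A1)} and {\rm(A2)} with $\kappa=0$.
\end{theorem}

\begin{proof}
If $(f,\Omega)$ is an example for the parameters $(1,\beta/\alpha)$, then $(\alpha f,\alpha\Omega)$ is an example for $(\alpha,\beta)$, because the vector field is multiplied by $\alpha$. So we assume that $\alpha=1$.

Put $\nu=1024$ and $a=1+\beta$. Take $\gamma$ and $d$ from Lemma \ref{helix} with $\theta=1/\nu$, and let $n_0=d+3$. Since $\gamma(t+\pi)=-\gamma(t)$, a primitive $\Gamma$ of $\gamma$ is $2\pi$-periodic. In $\mathbb{C}\times\R^d\times\R=\R^{n_0}\subset\R^n$, define
\begin{align*}
x(t)&=(x_1(t),x_2(t),1)=\big(\nu^{-1}e^{i\nu t},\ \nu^{-1}\Gamma(\nu t),\ 1\big),\\
w(t)&=(w_1(t),w_2(t),1)=x(t)+\dot x(t),\\
y(t)&=a\big(16x_1(t),\ -w_2(t),\ \tfrac12\|w_2(t)\|^2\big),\qquad v(t)=y(t)-\dot x(t).
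\end{align*}
These curves have period $2\pi/\nu$. When comparing two times $s$ and $t$, we may thus assume that $h:=\nu|t-s|\le\pi$. We write $\Delta$ for the value at $t$ minus the value at $s$. Then
\begin{gather*}
\frac{2h}{\pi\nu}\le\|\Delta x_1\|\le\frac h\nu,\qquad\|w_1\|\le2,\qquad\ip{\Delta\dot x_1}{\Delta x_1}=0,\\
\|\Delta x_2\|\le\frac h\nu,\qquad|\ip{\Delta\dot x_2}{\Delta x_2}|\le\frac{h^2}{\nu^2},\qquad
\|\Delta w_2\|\ge\frac{\sqrt h}3-\frac h\nu\ge\frac{\sqrt h}4.
\end{gather*}

First we verify \eqref{support}:
\begin{align*}
a^{-1}\ip{w(s)}{\Delta y}&=16\ip{w_1(s)}{\Delta x_1}-\ip{w_2(s)}{\Delta w_2}+\tfrac12\Delta\|w_2\|^2\\
&=16\ip{w_1(s)}{\Delta x_1}+\tfrac12\|\Delta w_2\|^2\ge-\frac{32h}\nu+\frac h{32}=0.
\end{align*}

Next, the last coordinate of $x$ is constant. Since $4/\pi^2>2/5$ and $\max\{1,\beta\}\le a$, we obtain
\begin{align*}
\ip{\Delta v-\beta\Delta x}{\Delta x}
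&=(16a-\beta)\|\Delta x_1\|^2-(a+\beta)\|\Delta x_2\|^2\\
&\qquad-(a+1)\ip{\Delta\dot x_2}{\Delta x_2}\\
&\ge(6a-2a-2a)\frac{h^2}{\nu^2}=\frac{2ah^2}{\nu^2}.
\end{align*}
On the other hand, Lemma \ref{helix} shows that $\|\Delta v-\beta\Delta x\|$ is at most a constant multiple of $\sqrt h$. Hence, for some $c>0$ and all $s,t$,
\[
\ip{\Delta v-\beta\Delta x}{\Delta x}\ge c\|\Delta v-\beta\Delta x\|^4.
\]
So the formula $f_0(x(t))=v(t)-\beta x(t)$ defines a mapping on the range of $x$ which satisfies \eqref{quartic}. Lemma \ref{extension} extends it to a monotone, $1/3$-H\"older mapping on $\R^n$. For $f=\beta I+f_0$ we have $f(x(t))+\dot x(t)=y(t)$. By Lemma \ref{realize}, $x$ is a trajectory for the closed convex hull $\Omega$ of the bounded curve $y$.
\end{proof}

\begin{remark}
Replacing $f_0$ and $\Omega$ by $sf_0(\cdot/s)$ and $s\Omega$, where $s>0$, multiplies the trajectories by $s$ and the H\"older constant by $s^{2/3}$. So this constant can be made arbitrarily small. By Theorem \ref{cont}, a convergent trajectory also starts from each point of the periodic orbit. Thus uniqueness of trajectories fails in this example.
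\end{remark}

The remaining two examples concern the condition $\kappa<\beta$ and the rate.

\begin{example}\label{ex1}
Let $f(x)=\beta x$ and $\Phi(x)=\{\kappa x\}$. Then \eqref{kappa} holds, and the network is $\dot x=-(\beta-\kappa)x$. If $\kappa=\beta$, every point is an equilibrium. If $\kappa>\beta$, the only equilibrium is unstable. If $\kappa<\beta$, the rate is exactly $\beta-\kappa$.
\end{example}

\begin{example}\label{ex2}
Let $\alpha,\beta>0$ and $\alpha/2<\xi<\alpha$. We construct a $\beta$-strongly monotone Lipschitz mapping on $\R^3=\mathbb{C}\times\R$, a constant $\Phi$, and a trajectory with $\|x(t)-x^*\|=e^{-\xi t}$. Hence $\alpha/2$ in \eqref{rate} cannot be replaced by a larger number independent of $f$.

Choose $q$ with $(\alpha-\xi)/\xi<q<1$, and then $\theta>0$ so small that $(1-q)\sinh(\pi/\theta)\ge1+1/\theta$. We claim that
\[
\chi(\tau):=\cosh\tau-\cos\theta\tau-q\Big(\sinh\tau-\frac{\sin\theta\tau}\theta\Big)\ge0\quad\forall\tau\in\R.
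\]
The expression in parentheses has the sign of $\tau$, so the claim is clear for $\tau\le0$. For $\tau\ge\pi/\theta$, it follows from the choice of $\theta$. For $0\le\tau\le\pi/\theta$,
\[
\chi(\tau)\ge e^{-\tau}-\cos\theta\tau+\frac{\sin\theta\tau}\theta=\frac{1+\theta^2}\theta\int_0^\tau e^{-r}\sin\big(\theta(\tau-r)\big)\,dr\ge0.
\]

Put $\sigma=\xi(-1+i\theta)$ and $b=1+\sigma/\alpha$. For $A>0$, let $k=A(1+q)|b|^2/2$ and define, for $t\ge0$,
\[
x(t)=(e^{\sigma t},1),\qquad y(t)=\big(-A(1+iq/\theta)be^{\sigma t},\ ke^{-2\xi t}\big).
\]
Then $w(t)=(be^{\sigma t},1)$. With $\tau=\xi(t-s)$, we compute
\begin{align*}
\ip{w(s)}{y(t)-y(s)}
&=A|b|^2e^{-2\xi s-\tau}\Big(e^\tau-\cos\theta\tau+\frac q\theta\sin\theta\tau-(1+q)\sinh\tau\Big)\\
&=A|b|^2e^{-\xi(s+t)}\chi(\tau)\ge0.
\end{align*}
Moreover, $y-\dot x=(ae^{\sigma t},ke^{-2\xi t})$, where $a=-\sigma-A(1+iq/\theta)b$. We have $\operatorname{Re}a=\xi+A(q\xi+\xi-\alpha)/\alpha$, so we can fix $A$ with $\operatorname{Re}a\ge\beta+1$. Define
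\[
f(z,r)=\big(az,\ k\min\{|z|^2,1\}+(\beta+k^2)(r-1)\big),\qquad(z,r)\in\mathbb{C}\times\R.
\]
This mapping is Lipschitz. It is $\beta$-strongly monotone, because the inner product of its increment with $(\Delta z,\Delta r)$ is at least
\[
(\beta+1)|\Delta z|^2-2k|\Delta z|\,|\Delta r|+(\beta+k^2)|\Delta r|^2\ge\beta\big(|\Delta z|^2+|\Delta r|^2\big).
\]
Since $f(x)+\dot x=y$, Lemma \ref{realize} shows that $x$ is a trajectory for a constant $\Phi$. By Theorem \ref{main}, its limit $(0,1)$ is $x^*$. Thus $\|x(t)-x^*\|=e^{-\xi t}$.
\end{example}

%==========================================================
\section{Conclusion}\label{Sec:8}

For a $\beta$-strongly monotone mapping and constraints satisfying \eqref{kappa} with $\kappa<\beta$, the network \eqref{NN} with a continuous gain bounded away from zero is globally exponentially stable for every $\alpha>0$, provided that the mapping is of class $c^{1/3}$. Under the same assumptions on the data, its discretization converges for sufficiently small, vanishing and nonsummable step sizes. In sufficiently large dimensions, local H\"older continuity with exponent exactly $1/3$ does not exclude periodic trajectories, even for a fixed constraint set.

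\begin{remark}
Two questions are not settled here. We have not tried to minimize $n_0$ in Theorem \ref{periodic}, and we do not know the critical exponent in each smaller dimension. Also, that theorem concerns continuous time. We do not know whether the exponent $1/3$ is sharp in Theorem \ref{discrete}(1).
\end{remark}

\begin{thebibliography}{99}

\bibitem{HHL} B. He, X. He, H. X. Liu, Solving a class of constrained `black-box' inverse variational inequalities, Eur. J. Oper. Res., 204 (2010) 391--401.

\bibitem{AGM} D. Aussel, R. Gupta, A. Mehra, Gap functions and error bounds for inverse quasi-variational inequality problems, J. Math. Anal. Appl., 407 (2013) 270--280.

\bibitem{ZGWC} X. Zou, D. Gong, L. Wang, Z. Chen, A novel method to solve inverse variational inequality problems based on neural networks, Neurocomputing, 173 (2016) 1163--1168.

\bibitem{XDV} H. K. Xu, S. Dey, V. Vetrivel, Notes on a neural network approach to inverse variational inequalities, Optimization, 70 (2021) 901--910.

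\bibitem{VHT} P. T. Vuong, X. He, D. V. Thong, Global exponential stability of a neural network for inverse variational inequalities, J. Optim. Theory Appl., 190 (2021) 915--930.

\bibitem{DR} S. Dey, S. Reich, A neural network for solving inverse quasi-variational inequalities, arXiv:2204.05707 (2022).

\bibitem{TV} T. Q. Trinh, P. T. Vuong, The projection algorithm for inverse quasi-variational inequalities with applications to traffic assignment and network equilibrium control, Optimization, published online (2024).

\bibitem{TH} N. V. Tran, L. T. T. Hai, Globally finite time and globally fixed-time stable dynamical systems for solving inverse quasi-variational inequality problems, arXiv:2503.04590 (2025).

\bibitem{HTV} P. V. Hai, T. Q. Trinh, P. T. Vuong, Second order continuous and discrete dynamical systems for solving inverse quasi-variational inequalities, arXiv:2601.11300 (2026).

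\bibitem{SJ} G. Smith, A. Jalilzadeh, Residual feedback for transformed-state equilibrium seeking via general variational inequalities, arXiv:2609.36286 (2026).

\bibitem{Tran} N. V. Tran, Second-order dynamical systems with fixed-time stability for inverse quasi-variational inequality problems, arXiv:2612.30359 (2026).

\bibitem{Fuk} M. Fukushima, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, Math. Program., 53 (1992) 99--110.

\bibitem{Mas} G. Mastroeni, Gap functions for equilibrium problems, J. Global Optim., 27 (2003) 411--426.

\bibitem{HS} J. Hofbauer, W. H. Sandholm, Stable games and their dynamics, J. Econom. Theory, 144 (2009) 1665--1693.

\bibitem{CET} P. Constantin, W. E, E. S. Titi, Onsager's conjecture on the energy conservation for solutions of Euler's equation, Comm. Math. Phys., 165 (1994) 207--209.

\bibitem{Whi} H. Whitney, A function not constant on a connected set of critical points, Duke Math. J., 1 (1935) 514--517.

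\bibitem{Kah} J.-P. Kahane, H\'elices et quasi-h\'elices, In: Mathematical Analysis and Applications, Part B, Adv. Math. Suppl. Stud., 7B, Academic Press, New York, 1981, 417--433.

\bibitem{Min} G. J. Minty, On the extension of Lipschitz, Lipschitz--H\"older continuous, and monotone functions, Bull. Amer. Math. Soc., 76 (1970) 334--339.

\bibitem{BC} H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.

\bibitem{Har} P. Hartman, Ordinary Differential Equations, SIAM, Philadelphia, 2002.

\bibitem{NS} Y. Nesterov, L. Scrimali, Solving strongly monotone variational and quasi-variational inequalities, Discrete Contin. Dyn. Syst., 31 (2011) 1383--1396.

\bibitem{DL} R. A. DeVore, G. G. Lorentz, Constructive Approximation, Springer, Berlin, 1993.

\bibitem{Ass} P. Assouad, Plongements lipschitziens dans $\R^n$, Bull. Soc. Math. France, 111 (1983) 429--448.

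\end{thebibliography}
\end{document}
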